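\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\simcos}{\operatorname{simcos}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Iterated Shared Nearest Neighbor similarities\\ defeating the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
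A Shared Nearest Neighbor (SNN) similarity compares two points through the overlap of their neighbor lists. It is used because it is believed to remain informative in dimensions where distances do not. We prove that this is so, and find by how much. Suppose that a signal of size $\rho$ is observed in $\R^d$ with unit noise in every coordinate. Comparisons of distances become coin flips beyond $d\asymp\rho^4$. We show that, given enough samples and long lists, SNN moves this threshold to $\rho^8$, and that every further round of re-ranking by shared neighbors squares it again. For rank-weighted overlaps we determine the thresholds for all sample sizes, together with the geometry that each round recovers. For isotropic data, $O(\log\log d)$ rounds recover all pairwise distances, and the spectrum of the weighted Laplace-Beltrami operator, at a signal strength within a polylogarithmic factor of the information-theoretic limit.
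\end{abstract}

\section{Introduction}

Most graph-based learning methods begin by listing the nearest neighbors of every data point. When the points are drawn from a density $p$ on an $m$-dimensional manifold, these lists encode the manifold. In particular, the spectrum of the rescaled $k$-Nearest Neighbor ($k$-NN) graph Laplacian converges to that of a multiple of
\begin{equation}\label{eq:LB}
    \Delta^{knn}:=-\frac{1}{2p}\operatorname{div}(p^{1-2/m}\nabla);
\end{equation}
see \cite{CGT}. High dimensional noise breaks this picture at its first step. Suppose that we observe
\begin{equation}\label{eq:model}
    y=\rho x+\xi\in\R^d,
\end{equation}
where $x$ is a clean point of norm at most one and $\xi$ is noise of unit size in every coordinate. The signal changes squared distances by about $\rho^2$, whereas the noise makes them fluctuate by about $\sqrt d$. When $d\gg\rho^4$, the question of which of two points is nearer to a third is therefore decided by a coin flip \cite{Van}, however many samples are available. This is one form of the curse of dimensionality \cite{Beyer}.\\

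A remedy that goes back to Jarvis and Patrick \cite{JP} is to replace the {\it primary} similarity, given by distances, with a {\it secondary} one, given by the overlap of the $k$-NN lists:
\begin{equation}\label{eq:simcos}
    \simcos(y,y'):=\frac{\card(NN(y)\cap NN(y'))}{k}.
\end{equation}
Such Shared Nearest Neighbor (SNN) measures are standard in high dimensional clustering \cite{ESK}. Houle, Kriegel, Kr\"oger, Schubert and Zimek \cite{Houle} asked whether they can defeat the curse of dimensionality, and found experimentally that they are more stable than the distances from which they are computed. The continuum theory of SNN graphs was begun by Neuman \cite{Neuman}, who found that for noise-free data the SNN graph Laplacian again converges to a multiple of \eqref{eq:LB}, and concluded that the secondary similarity adds no spectral information. That leaves the question of \cite{Houle} open, since the curse is absent from noise-free data.\\

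We answer the question in the model \eqref{eq:model}. A secondary similarity produces new neighbor lists, whose overlaps define a similarity of order three, and so on. Let $n$ be the number of points that are ranked in each round, and put
\begin{equation}\label{eq:lambda}
    N:=\min\{n,d\},\qquad \lambda:=\rho^2\sqrt{N/d}.
\end{equation}
Our main result says that, up to an affine change of scale, the similarity of order $r$ behaves like
\begin{equation}\label{eq:informal}
    \frac{\lambda^{2^{r-1}}}{\sqrt N}\,\big\langle x,\Sigma^{2^{r-1}-1}x'\big\rangle+\text{a Gaussian of unit order},
\end{equation}
where $\Sigma$ is the covariance of the clean data. For $n\geq d$, the dimension at which neighbors become random is thus
\begin{equation*}
    \rho^4\ \text{ for distances},\qquad \rho^8\ \text{ for SNN},\qquad \rho^{2^{r+1}}\ \text{ for order } r.
\end{equation*}
The estimate allows $r$ to grow. After $O(\log\log N)$ rounds it is enough that $\lambda$ be polylogarithmic, while for $\lambda\to0$ no method can separate even two clusters. To our knowledge, these are the first thresholds for SNN similarities under high dimensional noise.\\

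Three lines of work are close to ours. First, corrections of noisy distances and kernels \cite{CL,LKL} remove the bias due to the noise magnitudes. They need the inner products between noise vectors to be negligible, which here means $d\ll\rho^4$. Second, common neighbor statistics are known to denoise latent position graphs and noisy distances \cite{SCB,FMR,HJM}. In those models the errors on different pairs are independent given the clean points, so they average out in one round. Here they come from the shared vectors $\xi$, and one round stops at $\rho^8$ even with unlimited data. Third, spectral methods, which have access to the coordinates, do work far beyond $\rho^4$ \cite{Ndaoud,KSW}. We do not improve on their statistical limit. We show that shared neighbors nearly reach it from neighbor rankings alone. The idea of iterating a similarity is itself old: it has been used with correlations \cite{BBA} and, in image retrieval, with ranked lists \cite{PT}.\\

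\noindent{\it Outline.} Section \ref{sec:setup} describes the model and the similarities. Section \ref{sec:main} states the results and their ramifications, and collects the tools we use. Section \ref{sec:proof} contains the main proof. The remaining proofs are in the Appendix, Section \ref{sec:appx}.

\section{Set-up}\label{sec:setup}

\subsection{Preliminary}

{\it Basic data set-up.} Let $\mu$ be a probability measure on the closed unit ball of $\R^d$, with covariance matrix $\Sigma$. An {\it observation} is a vector \eqref{eq:model} with $x\sim\mu$ and $\xi=\Xi(\gamma)$. Here $\gamma$ is a standard Gaussian vector of any finite dimension, independent of $x$, and $\Xi$ is a Lipschitz map with
\begin{equation*}
    \E\xi=0,\qquad \E|\xi|^2=d.
\end{equation*}
This covers Gaussian noise with bounded covariance, as well as independent, uniformly distributed irrelevant attributes. Different observations are independent, and $y'$ comes from $(x',\gamma')$, $y_l$ from $(x_l,\gamma_l)$, and so on. We say that $\mu$ is {\it fixed} if it is a given measure on $\R^D$, and $\R^D$ is identified isometrically with an unknown subspace $V\subset\R^d$.\\

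\noindent{\it Basic analytic set-up.} Choose $\beta\in(0,1]$ with $\|\Sigma\|\leq\beta$, and define
\begin{equation*}
    M_j(x,x'):=\big\langle x,(\Sigma/\beta)^{2^{j-1}-1}x'\big\rangle,\qquad \bar M_j(x,x'):=M_j(x,x')-\int M_j(x,z)\,d\mu(z).
\end{equation*}
Then $M_1(x,x')=\langle x,x'\rangle$, $|M_j|\leq1$, and
\begin{equation}\label{eq:square}
    \int\bar M_j(x,z)\bar M_j(x',z)\,d\mu(z)=\beta M_{j+1}(x,x').
\end{equation}
A fixed $\mu$ is {\it isotropic} if it lives on the unit sphere of $V$ and $\Sigma=D^{-1}I$ on $V$. In that case we take $\beta=1/D$, so that for every $j$,
\begin{equation}\label{eq:iso}
    M_j(x,x')=\langle x,x'\rangle=1-\tfrac12|x-x'|^2.
\end{equation}
Examples are the uniform measures on a round sphere, on a product of equal circles, on the vertices of a regular simplex, and on any orbit of a nontrivial irreducible orthogonal representation of a compact group.\\

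\noindent{\it Basic notation agreement.} We write $\|\cdot\|$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert-Schmidt norms, and $\|\cdot\|_t$ for the $L^t$ norm of a random variable. For $u,v\in\R^n$, $\langle u,v\rangle_n:=\frac1n\sum_lu_lv_l$ and $|u|_n^2:=\langle u,u\rangle_n$. Scalar functions act on vectors entrywise. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. By $A\ll B$ we mean $A/B\to0$. The constant $C$ may change from line to line.

\subsection{SNN similarities of higher order}

Our primary similarity is
\begin{equation*}
    s_1(y,y'):=\frac{\langle y,y'\rangle}{|y||y'|},
\end{equation*}
with $0/0:=0$. It ranks points by Euclidean distance after normalization. We consider two ways of iterating. In the first, a shared neighbor is weighted by its positions in the two lists, and each round ranks its own batch of points.

\begin{definition}\label{def:weighted}
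Let $w:[0,1]\to[0,1]$ be nonincreasing, and let $\mathcal B_1,\mathcal B_2,\dots$ be independent batches of $n$ observations each. Given $s_j$ and $y\in\R^d$, sort $\mathcal B_j=\{y_1,\dots,y_n\}$ by decreasing $s_j(y,\cdot)$, breaking ties by index. Let $R_l(y)\in\{1,\dots,n\}$ be the position of $y_l$, and set
\begin{equation*}
    s_{j+1}(y,y'):=\sum_{l=1}^nw\Big(\frac{R_l(y)}n\Big)\,w\Big(\frac{R_l(y')}n\Big).
\end{equation*}
\end{definition}

For $w(u)=\max\{(k+1)/n-u,0\}$ this is proportional to the sum of $(k+1-R_l(y))(k+1-R_l(y'))$ over the shared $k$-nearest neighbors, the weighted count of Jarvis and Patrick \cite{JP}. An observation independent of the batches is called {\it fresh}. The second way repeats \eqref{eq:simcos} on a single sample.

\begin{definition}\label{def:unweighted}
Given observations $y_1,\dots,y_n$, put $\simcos_1:=s_1$. Let $NN_j(y_i)$ consist of the $k$ other sample points with the largest values of $\simcos_j(y_i,\cdot)$, with ties broken arbitrarily, and set
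\begin{equation*}
    \simcos_{j+1}(y_i,y_l):=\card(NN_j(y_i)\cap NN_j(y_l))/k.
\end{equation*}
\end{definition}

\section{Main result}\label{sec:main}

Let $\sigma:=w\circ\bar\Phi$ and $a:=\int z\sigma(z)\phi(z)\,dz$. For continuous $w$, we have $a>0$ unless $w$ is constant.

\begin{assumption}\label{ass}
Whenever Definition \ref{def:weighted} is used, we assume the following for some fixed $L\geq1$:
\begin{enumerate}
    \item $\Xi$ and $w$ are $L$-Lipschitz,
    \item $a\geq1/L$ and $\beta\geq1/L$,
    \item $\rho^4\leq d$, or equivalently $\lambda\leq\sqrt N$.
\end{enumerate}
\end{assumption}

The Jarvis-Patrick weights qualify when $k/n$ is bounded below. The third point only excludes the regime in which distances already work.

\begin{theorem}\label{thm:main}
There is a constant $C_0=C_0(L)$ with the following property. Let $r\geq1$ and $t\geq\max\{2,\log N\}$, and suppose that
\begin{equation}\label{eq:delta}
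    \delta:=C_0^r\bigg(\frac{t^{3/2}}{\sqrt\lambda}+\frac{(C_0\lambda)^{2^{r-2}}}{\sqrt N}\bigg)\leq1.
\end{equation}
Then, with probability at least $1-5re^{-t}$ over the batches, there are numbers $A>0$, $B$ and $\theta$ with
\begin{equation}\label{eq:theta}
    \frac{(\lambda/C_0)^{2^{r-1}}}{\sqrt N}\leq\theta\leq\frac{(C_0\lambda)^{2^{r-1}}}{\sqrt N},
\end{equation}
such that, conditionally on the batches, two fresh observations satisfy
\begin{equation}\label{eq:main}
    \big\|A\,s_r(y,y')+B-\theta M_r(x,x')-Z\big\|_t\leq\delta(1+\theta).
\end{equation}
Here $Z$ is a standard normal variable, defined on an enlarged probability space and independent of $(x,\gamma,x')$.
\end{theorem}

\begin{remark}
For $r\geq2$, the second term in \eqref{eq:delta} is the bound \eqref{eq:theta} for order $r-1$. So the theorem follows the iteration up to and including the first order at which the signal is no longer small compared with the noise.
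\end{remark}

The hierarchy is not caused by the weights or by the use of separate batches. For polynomially large samples it holds for the plain counts too, with explicit constants.

\begin{theorem}\label{thm:plain}
Fix $\mu$, $r\geq2$ and $q\in(0,1)$. Let $\xi\sim\mathcal N(0,I_d)$, $k=\lfloor qn\rfloor$ and $z_q:=\bar\Phi^{-1}(q)$. If $d\to\infty$, $\rho^{2^r}\ll d$ and $d^{r-1}\ll n/\log n$, then
\begin{equation*}
    \frac{q\sqrt d}{\phi(z_q)^2}\big(\simcos_r(y_1,y_2)-q\big)=\frac{\rho^{2^r}\langle x_1,\Sigma^{2^{r-1}-1}x_2\rangle+\langle\xi_1,\xi_2\rangle}{\sqrt d}+o_P\Big(1+\frac{\rho^{2^r}}{\sqrt d}\Big).
\end{equation*}
\end{theorem}

At order two we can also drop the normalization and the condition on $n$. The next statement concerns exactly the measure \eqref{eq:simcos} used in \cite{Neuman}.

\begin{proposition}\label{prop:euclid}
Fix an isotropic $\mu$ and $q\in(0,1)$. Let $\xi\sim\mathcal N(0,I_d)$ and $k=\lfloor qn\rfloor$, and compute \eqref{eq:simcos} from the Euclidean distances between $y_1,\dots,y_n$. If $N^{1/4}\ll\lambda\ll N^{1/2}$, then
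\begin{equation*}
    \simcos(y_1,y_2)=c_0+c_1\frac{\rho^4}{d}\Big(\langle x_1,x_2\rangle-\frac13+o_P(1)\Big),
\end{equation*}
where $c_0,c_1>0$ depend only on $q$ and $D$.
\end{proposition}

\subsection{Ramifications of Theorem \ref{thm:main}}

The first consequence is the threshold of each order. For three fresh observations, let
\begin{equation*}
    \pi_r:=\PP\big(s_r(y,y')>s_r(y,y'')\,\big|\,x,x',x''\big).
\end{equation*}

\begin{corollary}\label{cor:threshold}
Fix $\mu$ and $r$, and let $N\to\infty$.
\begin{enumerate}
    \item If $\lambda\ll N^{1/2^r}$, then $\pi_r\to1/2$ in probability.
    \item If $r\geq2$ and $N^{1/2^r}\ll\lambda\ll N^{1/2^{r-1}}$, then $\pi_r\to1$ in probability on the event $M_r(x,x')>M_r(x,x'')$. For isotropic $\mu$, this is the event $|x-x'|<|x-x''|$.
\end{enumerate}
\end{corollary}

For $n\geq d$, the range in the second part is $\rho^{2^r}\ll d\ll\rho^{2^{r+1}}$. Throughout it, every lower order compares neighbors by a coin flip, so the hierarchy is strict. The gain has a price when the data are not isotropic. Order $r$ weights each principal direction by the power $2^{r-1}-1$ of its variance, and the best match of $x$ under $M_r$ need not be near $x$. By \eqref{eq:main}, this distortion belongs to the method and not to our estimates.

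Letting $r$ grow removes the polynomial loss altogether.

\begin{corollary}\label{cor:optimal}
Fix an isotropic $\mu$. There is a constant $C_1$ such that the following holds if $n\to\infty$ and $(\log n)^{C_1}\leq\lambda\leq N^{3/8}$. One can choose a batch size $n'\leq n$ and an order $r\leq\log_2\log N+2$, depending only on $n,d,\rho$, such that, with probability tending to one, $n$ fresh observations satisfy
\begin{equation}\label{eq:uniform}
    \max_{i\neq l}\big|A'\,s_r(y_i,y_l)+B'-\langle x_i,x_l\rangle\big|\leq\lambda^{-1/20}
\end{equation}
for some numbers $A'>0$ and $B'$.
\end{corollary}

For $N^{3/8}<\lambda\ll N^{1/2}$, order two already suffices by Corollary \ref{cor:threshold}. Taking $n=d$, we see that a signal $\rho\geq(\log d)^C$ is enough, where distances need $\rho\gg d^{1/4}$.

\begin{remark}
The lower bound on $\lambda$ is optimal up to the polylogarithmic factor, already for two clusters. This limit is known \cite{Banks,Ndaoud}, and we recall the reason. Take $n$ observations with standard Gaussian noise and $x_i=\pm v$, where $v$ is uniform on the unit sphere, and let $\lambda\to0$. If $n\geq d$, then $\rho\to0$, and the signs cannot be guessed even when $v$ is known. If $n<d$, fix the first two signs and let $v'$ be an independent copy of $v$. The likelihood ratio with respect to pure noise has second moment
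\begin{equation*}
    \E\big[e^{2\rho^2\langle v,v'\rangle}\cosh^{n-2}(\rho^2\langle v,v'\rangle)\big]\leq\E\,e^{2\lambda|g|+\lambda^2g^2/2}\to1,
\end{equation*}
since $g:=\sqrt d\langle v,v'\rangle$ is uniformly sub-Gaussian. In both cases no method decides whether $x_1=x_2$ with nonvanishing advantage.
\end{remark}

\subsubsection{Spectral information}

Suppose that the isotropic measure $\mu$ has a smooth positive density $p$ on a compact, connected, orientable manifold without boundary, of dimension $m\geq2$. In the setting of Corollary \ref{cor:optimal}, write $i\sim l$ if one of $y_i,y_l$ is among the $\ell$ fresh points most similar to the other under $s_r$. With $\alpha$ the volume of the unit ball of $\R^m$, define
\begin{equation*}
    \mathcal L^{(r)}u(i):=\frac1n\Big(\frac{\alpha n}{\ell}\Big)^{1+2/m}\sum_{l\sim i}(u(i)-u(l)).
\end{equation*}

\begin{corollary}\label{cor:spectral}
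If $\max\{\log n,\,n\lambda^{-m/40}\}\ll\ell\ll n$, then for every fixed $j$ the $j$th smallest eigenvalue of $\mathcal L^{(r)}$ converges in probability to that of $\frac{\alpha}{m+2}\Delta^{knn}$.
\end{corollary}

Thus the limit is still the operator \eqref{eq:LB}, as in \cite{Neuman}. What the shared neighbors add is that it is reached in dimensions where the primary comparisons are random.

\subsection{Outline of the proof for Theorem \ref{thm:main}}

We follow the evolution $s_1\to s_2\to\cdots\to s_r$ and show that every term has the form
\begin{equation*}
    \langle\Psi(\gamma),\Psi(\gamma')\rangle+\theta M_j(x,x')+\text{an error much smaller than }\theta,
\end{equation*}
where $\Psi$ is a Lipschitz map. The signal $\theta$ may be only slightly larger than $N^{-1/2}$, so the ranks must be understood to that precision. Lemma \ref{lem:clt} shows that the noise term is Gaussian to that precision, conditionally on the query point. Ranking then amounts to applying the fixed function $\sigma$, which preserves the Lipschitz structure. Taking overlaps squares the signal, by \eqref{eq:square}, and shrinks the noise by about $N^{-1/2}$. The net effect of a round is $\theta\mapsto\sqrt N\theta^2$, which leads to \eqref{eq:informal}.

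\subsubsection{Concentration results}

Let $t\geq2$. We use three standard facts, in which $C$ is absolute.

If $f$ is a $b$-Lipschitz real function of a standard Gaussian vector, then $\operatorname{Var}f\leq b^2$ and $\PP(f>\E f+ub)\leq e^{-u^2/2}$ for $u>0$; see \cite{BLM}. Consequently,
\begin{equation}\label{eq:gauss}
    \|f-\E f\|_t\leq C\sqrt t\,b,\qquad\text{and}\qquad\big\|f-\|f\|_2\big\|_t\leq C\sqrt t\,b\quad\text{if }f\geq0.
\end{equation}
If $U_{(1)}\leq\dots\leq U_{(n)}$ are the order statistics of $n$ independent uniform variables on $[0,1]$, the Dvoretzky-Kiefer-Wolfowitz inequality \cite{Massart} gives
\begin{equation}\label{eq:dkw}
    \big\|\max_i|U_{(i)}-i/n|\big\|_t\leq C\sqrt{t/n}.
\end{equation}
If $(b_s)$ is a Brownian motion and $(f_s)$ is progressively measurable, the Burkholder-Davis-Gundy inequality, with the constant of \cite{CK}, and Minkowski's inequality give
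\begin{equation}\label{eq:bdg}
    \Big\|\int_0^1f_s\,db_s\Big\|_t^2\leq Ct\int_0^1\|f_s\|_t^2\,ds.
\end{equation}

\section{Main proof}\label{sec:proof}

In this section $t\geq2$ is fixed, and all constants depend only on $L$.

\begin{definition}\label{def:dec}
Condition on $\mathcal B_1,\dots,\mathcal B_{j-1}$. We say that $s_j$ has the {\it decomposition} $(\Psi,\kappa,\theta,\eta)$, where $\theta>0$, if the following hold.
\begin{enumerate}
    \item $\Psi$ is a $\sqrt\kappa$-Lipschitz map into a Euclidean space, $\E\Psi(\gamma)=0$, and the covariance $Q$ of $\Psi(\gamma)$ has $\|Q\|_{\HS}=1$.
    \item There are numbers $A>0$ and $B$ such that, for fresh observations,
    \begin{equation}\label{eq:dec}
        A\,s_j(y,y')+B=\langle\Psi(\gamma),\Psi(\gamma')\rangle+\theta M_j(x,x')+\mathcal E,\qquad\|\mathcal E\|_t\leq\eta\theta.
    \end{equation}
\end{enumerate}
To a decomposition we attach
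\begin{equation*}
    T:=\operatorname{tr}Q,\qquad H:=\min\{T,\sqrt n\},\qquad\nu:=\kappa+\sqrt{\kappa T/n}.
\end{equation*}
\end{definition}

The noise term in \eqref{eq:dec} has variance $\|Q\|_{\HS}^2=1$. The Gaussian variance bound gives $\|Q\|\leq\kappa$, and $\|Q\|_{\HS}^2\leq\|Q\|T$. Hence
\begin{equation}\label{eq:basic}
    T\geq1,\qquad\kappa T\geq1,\qquad\nu\geq1/H\geq1/\sqrt n.
\end{equation}

We start with the central limit theorem. The coupling is the martingale embedding of Eldan, Mikulincer and Zhai \cite{EMZ}. Jiang, Lee and Vempala \cite{JLV} used a similar coupling for inner products of log-concave vectors. Our vectors need not be log-concave, and we use the smoothing effect of the heat flow instead.

\begin{lemma}\label{lem:clt}
Let $\Psi$ be as in Definition \ref{def:dec}, with $H\leq e^t$. On an enlarged probability space there is a standard normal $Z$, independent of $\gamma$, such that
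\begin{equation*}
    \|\langle\Psi(\gamma),\Psi(\gamma')\rangle-Z\|_t\leq Ct^{3/2}\nu.
\end{equation*}
\end{lemma}

\begin{proof}
Let $(W_s)$ be a Brownian motion, independent of $\gamma$, with $W_1=\gamma'$. For $u>0$ put $\Psi_u(z):=\E\Psi(z+\sqrt u\,g)$, where $g$ is standard Gaussian, and let $J_s:=D\Psi_{1-s}(W_s)$ be the Jacobian matrix. Then $\|J_s\|\leq\sqrt\kappa$, and It\^o's formula gives $\Psi(\gamma')=\int_0^1J_s\,dW_s$. Set
\begin{equation*}
    f_s:=|J_s^\top\Psi(\gamma)|,\qquad\bar f_s:=\|Q^{1/2}J_s\|_{\HS}=\E[f_s^2\,|\,W]^{1/2},\qquad c_s:=\|\bar f_s\|_2.
\end{equation*}
Conditionally on $\gamma$, L\'evy's characterization provides a real Brownian motion $(b_s)$ with
\begin{equation*}
    \langle\Psi(\gamma),\Psi(\gamma')\rangle=\int_0^1f_s\,db_s.
\end{equation*}
In particular $\int_0^1c_s^2\,ds=1$. Since $c_s$ is deterministic, $Z:=\int_0^1c_s\,db_s$ is standard normal conditionally on $\gamma$.

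Given $W$, the variable $f_s$ is a $\kappa$-Lipschitz function of $\gamma$. So \eqref{eq:gauss} gives $\|f_s-\bar f_s\|_t\leq C\sqrt t\,\kappa$. Next, Gaussian integration by parts yields
\begin{equation*}
    D\Psi_u(z)-D\Psi_u(z')=u^{-1/2}\,\E\big[(\Psi(z+\sqrt u\,g)-\Psi(z'+\sqrt u\,g))\,g^\top\big].
\end{equation*}
The coordinates of $g$ are orthonormal in $L^2$. By Bessel's inequality, the Hilbert-Schmidt norm of this matrix is therefore at most $\sqrt{\kappa/u}\,|z-z'|$. As $\|Q\|\leq\kappa$, it follows that $\bar f_s$ is a $\kappa/\sqrt{1-s}$-Lipschitz function of $W_s$. Also $0\leq\bar f_s\leq\sqrt{\kappa T}$. Using \eqref{eq:gauss} again,
\begin{equation*}
    \|\bar f_s-c_s\|_t^2\leq\min\Big\{\frac{Ct\kappa^2}{1-s},\,\kappa T\Big\}.
\end{equation*}
We use the first bound for $1-s\geq e^{-2t}$ and the second otherwise, and obtain
\begin{equation*}
    \int_0^1\|f_s-c_s\|_t^2\,ds\leq C\big(t^2\kappa^2+\kappa T/H^2\big)\leq Ct^2\nu^2.
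\end{equation*}
The last step uses $\kappa/T\leq\kappa^2$. The lemma follows from \eqref{eq:bdg}.
\end{proof}

The next lemma starts the induction. Its proof is a direct computation, given in the Appendix \ref{sec:base}.

\begin{lemma}\label{lem:base}
If $t\leq\lambda$, then $s_1$ has a decomposition with
\begin{equation*}
    H\leq\sqrt N,\qquad\theta\leq\lambda/\sqrt N,\qquad\nu/\theta\leq C/\lambda,\qquad\eta\leq C\sqrt{t/\lambda}.
\end{equation*}
\end{lemma}

We now analyze one round.

\begin{proposition}\label{prop:round}
There is a constant $K\geq2$ with the following property. Suppose that $s_j$ has a decomposition $(\Psi,\kappa,\theta,\eta)$ with $H\leq e^t$ and
\begin{equation*}
    \epsilon:=\eta+\theta+t^{3/2}\nu/\theta\leq1/K.
\end{equation*}
Then, with probability at least $1-5e^{-t}$ over $\mathcal B_j$, the similarity $s_{j+1}$ has a decomposition $(\Psi^+,\kappa^+,\theta^+,\eta^+)$ with
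\begin{equation}\label{eq:round}
    H^+\leq KH,\qquad\theta^+\leq KH\theta^2,\qquad\frac{\nu^+}{\theta^+}\leq K\Big(\frac\nu\theta\Big)^2,\qquad\eta^+\leq K\epsilon.
\end{equation}
\end{proposition}

\begin{proof}
By the hypothesis and \eqref{eq:basic}, each of $\eta\theta$, $\theta^2$, $t^{3/2}\nu$ and $\sqrt{t/n}$ is at most $\epsilon\theta\leq1$. In particular $t\leq n$ and $\kappa\leq1$. Let $\mathcal B_j=\{y_1,\dots,y_n\}$ and $\psi_l:=\Psi(\gamma_l)$. For a fresh query $y$, define $F,G,u\in\R^n$ by
\begin{equation*}
    F_l:=w(R_l(y)/n),\qquad G_l:=\langle\Psi(\gamma),\psi_l\rangle,\qquad u_l:=\theta\bar M_j(x,x_l).
\end{equation*}
Note that $|u_l|\leq2\theta$, and that $u$ does not depend on $\gamma$.\\

\noindent{\it Step 1: ranks.} In this step and the next, norms are taken over both the query and the batch. Let $\mathcal E_l$ be the error in \eqref{eq:dec} for the pair $(y,y_l)$. Adding a number that does not depend on $l$ leaves the ranks unchanged, so $R=(R_l(y))_l$ is the decreasing rank vector of
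\begin{equation*}
    S:=G+u+\mathcal E.
\end{equation*}
Apply Lemma \ref{lem:clt} to each pair $(\gamma,\gamma_l)$, with independent Brownian motions, to get a vector $Z=(Z_l)_l$. Conditionally on $(x,\gamma)$, the variables $Z_l+u_l$ are independent, with the common tail function
\begin{equation*}
    P_x(s):=\int\bar\Phi\big(s-\theta\bar M_j(x,z)\big)\,d\mu(z).
\end{equation*}
Hence $U_l:=P_x(Z_l+u_l)$ are independent and uniform. The function $P_x$ is decreasing and $1$-Lipschitz. Since $\bar M_j(x,\cdot)$ has mean zero, $|P_x-\bar\Phi|\leq C\theta^2$.

Now $P_x(S_l)$ is the $R_l$th smallest entry of $P_x(S)$, and sorting two vectors does not increase their Euclidean distance. Therefore
\begin{equation*}
    |R/n-P_x(S)|_n\leq\max_i|U_{(i)}-i/n|+|S-Z-u|_n.
\end{equation*}
It follows that
\begin{equation*}
    |R/n-\bar\Phi(G+u)|_n\leq\max_i|U_{(i)}-i/n|+|G-Z|_n+2|\mathcal E|_n+C\theta^2.
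\end{equation*}
We apply $w$ and use \eqref{eq:dkw}, Lemma \ref{lem:clt} and \eqref{eq:dec}, together with $|v|_n^t\leq\frac1n\sum_l|v_l|^t$. This gives
\begin{equation}\label{eq:ranks}
    \big\|\,|F-\sigma(G+u)|_n\big\|_t\leq C\epsilon\theta.
\end{equation}

\noindent{\it Step 2: splitting the weighted list.} Write $\E_\gamma$ for expectation over $\gamma$ alone. Let $\omega_l$ be the quadratic Wasserstein distance between $\mathcal N(0,1)$ and the law of $G_l$ given $\gamma_l$. Lemma \ref{lem:clt}, with the two arguments exchanged, gives $\|\,|\omega|_n\|_t\leq C\epsilon\theta$. Put $\bar\sigma:=\int\sigma\phi$. The function $v\mapsto\int\sigma(z+v)\phi(z)\,dz$ has value $\bar\sigma$ and derivative $a$ at zero, and its second derivative is bounded. Thus
\begin{equation}\label{eq:mean}
    |\E_\gamma\sigma(G_l+u_l)-\bar\sigma-au_l|\leq C(\omega_l+\theta^2).
\end{equation}
Define
\begin{equation*}
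    Y:=\sigma(G)-\E_\gamma\sigma(G),\qquad X:=\sigma(G+u)-\E_\gamma\sigma(G+u)-Y,
\end{equation*}
and define $\Omega$ by
\begin{equation}\label{eq:split}
    F-\bar\sigma\mathbf 1=Y+X+au+\Omega.
\end{equation}
Then $\E_\gamma Y=\E_\gamma X=0$, $|Y_l|\leq1$ and $|X_l|\leq C\theta$, and $Y$ does not depend on $x$. By \eqref{eq:ranks} and \eqref{eq:mean}, $\|\,|\Omega|_n\|_t\leq C\epsilon\theta$.\\

\noindent{\it Step 3: a good batch.} Let $\Lambda$ be the matrix with rows $\psi_l$, let $\bar x$ be the mean of $\mu$, and let $\hat\Sigma:=\frac1n\sum_l(x_l-\bar x)(x_l-\bar x)^\top$. Each of the following fails with probability at most $e^{-t}$:
\begin{enumerate}
    \item[(i)] $\E[\,|\Omega|_n^t\,|\,\mathcal B_j]^{1/t}\leq C\epsilon\theta$;
    \item[(ii)] $|\omega|_n\leq C\epsilon\theta$;
    \item[(iii)] $\|\Lambda\|\leq C(\sqrt T+\sqrt{\kappa n})$;
    \item[(iv)] $\frac1n\sum_l|\psi_l|^2\leq CT$;
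    \item[(v)] $\|\hat\Sigma-\Sigma\|_{\HS}\leq C\sqrt{t/n}$.
\end{enumerate}
Here and below, conditioning on a batch includes its variables $(x_l,\gamma_l)$. Items (i) and (ii) follow from Markov's inequality. For (iii), let $v\in\R^n$ be a unit vector. Then $|\Lambda^\top v|$ is a $\sqrt\kappa$-Lipschitz function of $(\gamma_l)_l$ with mean at most $\sqrt T$, so it exceeds $\sqrt T+3\sqrt{\kappa n}$ with probability at most $e^{-9n/2}$. A union bound over a $\frac12$-net of at most $5^n$ unit vectors gives (iii). The square root of the quantity in (iv) is $\sqrt{\kappa/n}$-Lipschitz with mean at most $\sqrt T$, and $\kappa t/n\leq T$. Finally, the quantity in (v) has mean at most $4/\sqrt n$ and changes by at most $8/n$ when one $x_l$ changes, so the bounded differences inequality \cite{BLM} applies.

From now on we fix a batch satisfying (i)--(v), and take expectations over fresh observations only. By (iii), the map $\gamma\mapsto G$ has Lipschitz constant at most $\|\Lambda\|\sqrt{\kappa/n}\leq C\nu$ for the norm $|\cdot|_n$. Hence there is a constant $C_2$ such that, for every $x$,
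\begin{equation}\label{eq:lip}
    \gamma\mapsto Y\ \text{ and }\ \gamma\mapsto X\ \text{ are $C_2\nu$-Lipschitz for the norm }|\cdot|_n.
\end{equation}

\noindent{\it Step 4: the new noise.} Primes refer to a second query $y'$. Let $v:=\|\langle Y,Y'\rangle_n\|_2$, which is the Hilbert-Schmidt norm of the covariance of $Y/\sqrt n$. We claim that
\begin{equation}\label{eq:v}
    1/v\leq CH.
\end{equation}
For standard normal $g$, we have $\E[g\sigma(g)]=a$, so the standard deviation of $\sigma(g)$ is at least $a$. Coupling $G_l$ optimally with $g$, and using $\E G_l=0$, we get
\begin{equation*}
    \|Y_l\|_2\geq a-C\omega_l,\qquad\E[Y_lG_l]=\E[\sigma(G_l)G_l]\geq a-C\omega_l.
\end{equation*}
If $K$ is large, (ii) then gives $\E|Y|_n^2\geq a^2/4$ and $\E\langle Y,G\rangle_n\geq a/2$. The first inequality bounds the trace of an $n\times n$ covariance matrix from below, so $v\geq a^2/(4\sqrt n)$. The second, with the Cauchy-Schwarz inequality and (iv), gives
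\begin{align*}
    \frac{a^2}4\leq\Big(\frac1n\sum_l\big\langle\E[Y_l\Psi(\gamma)],\psi_l\big\rangle\Big)^2
    &\leq\frac{CT}n\sum_l\big|\E[Y_l\Psi(\gamma)]\big|^2\\
    &=CT\,\E\big[\langle Y,Y'\rangle_n\langle\Psi(\gamma),\Psi(\gamma')\rangle\big]\leq CTv.
\end{align*}
This proves \eqref{eq:v}. Now set
\begin{equation*}
    \Psi^+:=\frac Y{\sqrt{nv}},\qquad\kappa^+:=\frac{C_2^2\nu^2}v,\qquad\theta^+:=\frac{a^2\beta\theta^2}v.
\end{equation*}
The first requirement of Definition \ref{def:dec} holds by \eqref{eq:lip}. By \eqref{eq:v}, $H^+\leq T^+\leq1/v\leq CH$ and $\theta^+\leq CH\theta^2$. Since $\kappa^+T^+\geq1$ and $T^+\leq C\sqrt n$,
\begin{equation*}
    \nu^+\leq\kappa^+(1+T^+/\sqrt n)\leq C\kappa^+\leq C\theta^+(\nu/\theta)^2.
\end{equation*}
These are the first three bounds in \eqref{eq:round}.\\

\noindent{\it Step 5: the new signal.} The ranks form a permutation, so $\sum_lF_l$ does not depend on the query. Consequently
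\begin{equation*}
    I:=\langle F-\bar\sigma\mathbf 1,F'-\bar\sigma\mathbf 1\rangle_n=\tfrac1n\,s_{j+1}(y,y')+\text{a constant}.
\end{equation*}
Put $P:=X+au+\Omega$, so that $\|\,|P|_n\|_t\leq C\theta$. Expanding \eqref{eq:split},
\begin{multline*}
    I-\langle Y,Y'\rangle_n-a^2\langle u,u'\rangle_n\\
    =\langle Y+X,P'\rangle_n+\langle P,Y'\rangle_n+a\langle u,X'\rangle_n+\langle\Omega,P'\rangle_n+a\langle u,\Omega'\rangle_n.
\end{multline*}
Given $(x,x',\gamma')$, the first term on the right is a centered function of $\gamma$ with Lipschitz constant at most $C\nu|P'|_n$. By \eqref{eq:gauss}, its $L^t$ norm is at most $C\sqrt t\,\nu\theta\leq C\epsilon\theta^2$. The same argument, in the variable $\gamma'$, bounds the second and third terms. The last two terms have norm at most $C\epsilon\theta^2$, by the Cauchy-Schwarz inequality, (i), and the independence of the two queries. Finally, with $\Sigma_j:=(\Sigma/\beta)^{2^{j-1}-1}$, item (v) gives
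\begin{equation*}
    \big|\langle u,u'\rangle_n-\beta\theta^2M_{j+1}(x,x')\big|=\theta^2\big|\langle\Sigma_jx,(\hat\Sigma-\Sigma)\Sigma_jx'\rangle\big|\leq C\epsilon\theta^2.
\end{equation*}
Dividing by $v$, we obtain
\begin{equation*}
    \big\|I/v-\langle\Psi^+(\gamma),\Psi^+(\gamma')\rangle-\theta^+M_{j+1}(x,x')\big\|_t\leq C\epsilon\theta^+,
\end{equation*}
which is the last bound in \eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Enlarge $K$ so that it exceeds the constants in Lemmas \ref{lem:clt} and \ref{lem:base}. Put $C_0:=K^{16}$ and $\zeta:=C_0^{-r}\delta$. By \eqref{eq:delta} and Assumption \ref{ass},
\begin{equation}\label{eq:large}
    C_0^{2r}t^3\leq\lambda\leq\sqrt N,\qquad C_0^{2^{r-2}}\leq\sqrt N.
\end{equation}
We claim that for $1\leq j\leq r$, with probability at least $1-5(j-1)e^{-t}$, the similarity $s_j$ has a decomposition with
\begin{equation}\label{eq:ind}
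\begin{aligned}
    H_j&\leq K^{j-1}\sqrt N,&\qquad K^{j+1}\sqrt N\,\theta_j&\leq(K^2\lambda)^{2^{j-1}},\\
    \eta_j&\leq jK^j\zeta,&K\nu_j/\theta_j&\leq(K^2/\lambda)^{2^{j-1}}.
\end{aligned}
\end{equation}
For $j=1$ this is Lemma \ref{lem:base}. Note that \eqref{eq:ind} and \eqref{eq:large} imply $H_j\leq N\leq e^t$. If \eqref{eq:ind} holds for some $j<r$, then
\begin{equation*}
    \theta_j+\frac{t^{3/2}\nu_j}{\theta_j}\leq\frac{(C_0\lambda)^{2^{r-2}}}{\sqrt N}+\frac{Kt^{3/2}}\lambda\leq\zeta.
\end{equation*}
So Proposition \ref{prop:round} applies with $\epsilon\leq(j+1)K^j\zeta\leq1/K$. The bounds \eqref{eq:round} give the left column of \eqref{eq:ind} for $j+1$. They also show that each quantity bounded in the right column is at most the square of its predecessor. This proves the claim.

Now take $\theta:=\theta_r$. The upper bound in \eqref{eq:theta} is contained in \eqref{eq:ind}. Since $\nu_r\geq1/H_r$,
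\begin{equation*}
    \theta\geq\nu_r(\lambda/K^2)^{2^{r-1}}\geq(\lambda/K^3)^{2^{r-1}}/\sqrt N,
\end{equation*}
which gives the lower bound. Multiplying the two inequalities in the right column of \eqref{eq:ind}, and using \eqref{eq:large}, we find
\begin{equation*}
    \nu_r\leq C_0^{2^{r-3}}/\sqrt N\leq N^{-1/4}\leq\lambda^{-1/2}.
\end{equation*}
By Lemma \ref{lem:clt}, the noise term of $s_r$ is within $Kt^{3/2}\lambda^{-1/2}\leq\delta$ in $L^t$ of a standard normal $Z$. This $Z$ is independent of $\gamma$ and is constructed without reference to $x,x'$. Since $\eta_r\leq rK^r\zeta\leq\delta$, \eqref{eq:main} follows.
\end{proof}

\section{Conclusion}

Shared neighbors do overcome the loss of contrast caused by high dimensional noise. One round squares the admissible dimension, and $O(\log\log N)$ rounds come within a polylogarithmic factor of what any method can do.

The results have limits. The intermediate lists contain a fixed fraction of the sample, and we do not treat short lists. The order at which to stop depends on $\rho$. For the unweighted counts of order $r\geq3$ we need $d^{r-1}\ll n/\log n$, and we do not know whether $n\asymp d$ suffices. Unnormalized Euclidean distances are covered only at order two. It would also be useful to have a rule, based on ranks alone, that removes the distortion by powers of $\Sigma$.

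\section{Appendix}\label{sec:appx}

\subsection{Proof of Lemma \ref{lem:base}}\label{sec:base}

Let $h$ be the Hilbert-Schmidt norm of the covariance of $\xi$. That matrix has trace $d$ and operator norm at most $L^2$, so $\sqrt d\leq h\leq L\sqrt d$. Take
\begin{equation*}
    \Psi:=\Xi/\sqrt h,\qquad\kappa:=L^2/h,\qquad\theta:=\rho^2/h.
\end{equation*}
Then $T=d/h\leq\sqrt d$, $\nu\leq C/\sqrt N$ and $\lambda/(L\sqrt N)\leq\theta\leq\lambda/\sqrt N$. This gives the first three bounds.

For the error, note that $t\leq\rho^2\leq\sqrt d$. Let $U:=(d/h)s_1(y,y')$ and $U_0:=\langle y,y'\rangle/h$. Then
\begin{equation*}
    U_0=\langle\Psi(\gamma),\Psi(\gamma')\rangle+\theta\langle x,x'\rangle+\frac\rho h\big(\langle x,\xi'\rangle+\langle x',\xi\rangle\big).
\end{equation*}
By \eqref{eq:gauss}, the last term has $L^t$ norm at most $C\rho\sqrt{t/d}$, and $\|U_0\|_{2t}\leq C\sqrt t$. Also $\|\,|y|-\sqrt d\,\|_{3t}\leq\rho+C\sqrt t\leq C\rho$, so $\chi:=1-|y||y'|/d$ satisfies $\|\chi\|_{3t}\leq C\rho/\sqrt d$. We have $U_0=(1-\chi)U$ and $|U|\leq\sqrt d$. Considering separately $\chi\leq\frac12$ and $\chi>\frac12$, we get
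\begin{equation*}
    |U-U_0|=|U\chi|\leq2|U_0\chi|+4\sqrt d\,|\chi|^3.
\end{equation*}
Thus the total error is at most $C\rho\sqrt{t/d}+C\rho^3/d\leq C\theta\sqrt t/\rho\leq C\theta\sqrt{t/\lambda}$. \qed

\subsection{Proofs of the corollaries}

{\it Proof of Corollary \ref{cor:threshold}.} Take $t=\log N$. If $N^{1/2^{r+1}}\leq\lambda\ll N^{1/2^{r-1}}$, then $\delta\to0$ in Theorem \ref{thm:main}. Apply the theorem to $(y,y')$ and to $(y,y'')$, with couplings that are independent given $(x,\gamma)$. Then
\begin{equation*}
    A\big(s_r(y,y')-s_r(y,y'')\big)=\theta\big(M_r(x,x')-M_r(x,x'')\big)+Z'-Z''+o_P(1+\theta),
\end{equation*}
where $Z',Z''$ are independent standard normals, independent of the clean points. By \eqref{eq:theta}, $\theta\to0$ in the first case and $\theta\to\infty$ in the second, which gives both claims. If $\lambda<N^{1/2^{r+1}}$, write $\rho x=\rho^*x^*$, where $\rho^*>\rho$ corresponds to $\lambda^*=N^{1/2^{r+1}}$. The law of $x^*$ satisfies the same assumptions with the same $\beta$, and Theorem \ref{thm:main} is uniform in $\mu$. So the first case applies. \qed\\

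\noindent{\it Proof of Corollary \ref{cor:optimal}.} For $u\in[0,4/5]$, put $n_u:=N\lambda^{-2u}$ and $\lambda_u:=\lambda^{1-u}$. These are the values of \eqref{eq:lambda} for batches of size $n_u$. The ratio $f(u):=\log\lambda_u/\log n_u$ is continuous, and $f(0)\leq3/8$ implies $f(4/5)\leq f(0)/2$. Choose $r\geq2$ with $\frac38 2^{2-r}\in(f(0)/2,f(0)]$. Then $r\leq\log_2\log N+2$, and there is $u$ with
\begin{equation*}
    \lambda_u^{2^{r-2}}=n_u^{3/8}.
\end{equation*}
Apply Theorem \ref{thm:main} with batch size $n':=\lceil n_u\rceil$ and $t:=3\log n$. Rounding changes $n_u$ and $\lambda_u$ by factors of at most two. Since $\lambda_u\geq\lambda^{1/5}\to\infty$, we have $(2C_0)^{2^{r-1}}=n_u^{o(1)}$. Also $C_0^r\leq(\log n)^C$. Hence
\begin{equation*}
    \theta=n_u^{1/4+o(1)},\qquad\delta\leq(\log n)^C\big(\lambda^{-1/10}+n_u^{-1/8+o(1)}\big).
\end{equation*}
Because $n_u\geq\lambda_u^{8/3}\geq\lambda^{8/15}$, we get $\delta+\sqrt t/\theta\ll\lambda^{-1/20}$ if $C_1$ is large. Divide \eqref{eq:main} by $\theta$, and use \eqref{eq:iso} and $\|Z\|_t\leq C\sqrt t$. By Markov's inequality, a given pair violates \eqref{eq:uniform} with conditional probability at most $e^{-t}=n^{-3}$. A union bound finishes the proof. \qed\\

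\noindent{\it Proof of Corollary \ref{cor:spectral}.} We use two results of \cite[Lemma 3.9 and Theorem 2.5]{CGT} on the clean sample, both valid for $\log n\ll k\ll n$. First, the distance $\varepsilon_k(x_i)$ from $x_i$ to its $k$th neighbor satisfies $\alpha p(x_i)\varepsilon_k(x_i)^m=(1+o_P(1))k/n$, uniformly in $i$. Second, each eigenvalue of the symmetric $k$-NN graph Laplacian, scaled by $n^{-1}(\alpha n/k)^{1+2/m}$, converges in probability to the corresponding eigenvalue of $\frac\alpha{m+2}\Delta^{knn}$.

Fix $\epsilon\in(0,1)$ and let $\ell_\pm:=\lfloor(1\pm\epsilon)\ell\rfloor$. By the first result, $\varepsilon_{\ell_\pm}(x_i)^2$ differ from $\varepsilon_\ell(x_i)^2$ by at least $c_\epsilon(\ell/n)^{2/m}$ for all $i$, with probability tending to one. By \eqref{eq:uniform}, a decreasing affine function of $s_r(y_i,y_l)$ approximates $|x_i-x_l|^2$ within $2\lambda^{-1/20}\ll(\ell/n)^{2/m}$. So our graph contains the clean $\ell_-$-NN graph and is contained in the clean $\ell_+$-NN graph. The eigenvalues of an unnormalized Laplacian do not decrease when edges are added. Apply the second result and let $\epsilon\to0$. \qed

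\subsection{Proof of Theorem \ref{thm:plain}}

Take $\beta=1$ and $\theta_j:=\rho^{2^j}/\sqrt d$, so that $\theta_{j+1}=\sqrt d\,\theta_j^2$. Constants may depend on $D,q,r$, and all estimates are uniform in $\mu$. By the rescaling used for Corollary \ref{cor:threshold}, we may assume $\rho\geq\log^2d$. Then
\begin{equation*}
    d^{-1/2}\ll\theta_1\ll\dots\ll\theta_r,\qquad\theta_{r-1}\to0.
\end{equation*}
Write $y=u+b\omega$, where $u\in V$, $b\geq0$, and $\omega$ is uniform on the unit sphere of $V^\perp$, a space of dimension $d':=d-D$. The {\it type} $\tau:=(x,u,b)$ is independent of $\omega$. Call the type, or the observation, {\it good} if $|u-\rho x|\leq\log d$ and $|b-\sqrt d|\leq\log d$. An observation is bad with probability smaller than any power of $1/d$. Put $g(\omega,\omega'):=\sqrt{d'}\langle\omega,\omega'\rangle$. Let $\bar\Phi_d$ be the tail function of this variable, whose density converges locally uniformly to $\phi$.

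\subsubsection{Intersections of caps}

For $\omega_1,\omega_2$ with $g(\omega_1,\omega_2)=g$, let
\begin{equation*}
    \Pi(z,z',g):=\PP\big(g(\omega_1,\omega)\geq z,\ g(\omega_2,\omega)\geq z'\big).
\end{equation*}
The projection $v$ of $\sqrt{d'}\omega$ to the plane of $\omega_1,\omega_2$ is within $O(1/d)$ of a standard Gaussian in total variation \cite{DF}. Given $|v|$, the event above is the intersection of two arcs of a circle. As the angle $\vartheta$ between $\omega_1$ and $\omega_2$ grows, its probability decreases at rate $1/(2\pi)$ if the two chords cross, and is otherwise constant. The chords cross when $|v|^2>(z^2+z'^2-2zz'\cos\vartheta)/\sin^2\vartheta$. Since $\cos\vartheta=g/\sqrt{d'}$, we conclude that $\Pi$ is continuous and nondecreasing in $g$, and that for bounded $z,z',g$,
\begin{equation}\label{eq:caps}
    \Pi(z,z',0)=\bar\Phi_d(z)\bar\Phi_d(z')+O(1/d),\qquad\sqrt d\,\partial_g\Pi=\phi(z)\phi(z')+O(d^{-1/2}).
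\end{equation}

\subsubsection{The population iteration}

For $j\leq r$ we construct functions $F_j(\tau,\tau',g)$ of two good types and $g$, continuous and nondecreasing in $g$, such that
\begin{equation}\label{eq:pop}
    F_j=g+\theta_jM_j(x,x')+o(\theta_j),\qquad\partial_gF_j=1+o(1),
\end{equation}
uniformly over good types and bounded $g$. We write $F_j(y,y')$ for $F_j(\tau,\tau',g(\omega,\omega'))$. We begin with
\begin{equation*}
    F_1:=\sqrt{d'}\,s_1=\frac{\sqrt{d'}\langle u,u'\rangle+bb'g}{|y||y'|}.
\end{equation*}
It satisfies \eqref{eq:pop}, because $b/|y|=1+O(\rho^2/d)$ and $\langle u,u'\rangle=\rho^2(\langle x,x'\rangle+o(1))$.

Suppose \eqref{eq:pop} holds for some $j<r$. For bounded $c$, the set $\{g:F_j(\tau,\tau',g)\geq c\}$ is given by $g\geq z$, where $z=c-\theta_jM_j(x,x')+o(\theta_j)$. Hence, for a random good $y'$, the probability that $F_j(y,y')\geq c$ is $\bar\Phi(c)+o(1)$, and its derivative in $c$ is $-\phi(c)+o(1)$. Let $c(\tau)=z_q+o(1)$ be the level at which this probability equals $q$, and let $z(\tau,\tau')$ be the corresponding value of $z$. The average of $\bar\Phi_d(z(\tau,\tau'))$ over good $\tau'$ is exactly $q$. So the mean value theorem gives
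\begin{equation}\label{eq:incl}
    \bar\Phi_d(z(\tau,\tau'))=q+\phi(z_q)\theta_j\bar M_j(x,x')+o(\theta_j),
\end{equation}
and in particular $z(\tau,\tau')=z_q+O(\theta_j)$. Averaging over a good type $\tau''$, define
\begin{equation*}
    F_{j+1}(\tau,\tau',g):=\frac{\sqrt d}{\phi(z_q)^2}\Big(\E_{\tau''}\Pi\big(z(\tau,\tau''),z(\tau',\tau''),g\big)-q^2\Big).
\end{equation*}
At $g=0$, by \eqref{eq:caps}, the bracket is the covariance of two expressions \eqref{eq:incl}, up to $O(1/d)$. With \eqref{eq:square}, this gives $F_{j+1}(\tau,\tau',0)=\theta_{j+1}(M_{j+1}(x,x')+o(1))$. By \eqref{eq:caps} again, $\partial_gF_{j+1}=1+O(\theta_j)$. Since $\theta_j\ll\min\{1,\theta_{j+1}\}$, \eqref{eq:pop} holds for $j+1$.

\subsubsection{The sample iteration}

Put $\hat F_1:=\sqrt{d'}\,s_1$ and, for $j\geq2$, $\hat F_j:=\sqrt d\,\phi(z_q)^{-2}(\frac kn\simcos_j-q^2)$. Let $\epsilon:=\sqrt{\log n/n}+d^{-r}$. We claim that, with probability tending to one,
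\begin{equation}\label{eq:sample}
    |\hat F_j-F_j|\leq\epsilon_j:=C_jd^{(j-1)/2}\epsilon\quad\text{on all pairs of distinct good sample points},
\end{equation}
for suitable constants $C_j\geq1$. By hypothesis, $\epsilon_j\to0$ for $j\leq r$. The case $j=1$ is trivial, so assume \eqref{eq:sample} for some $j<r$. By Markov's inequality, we may also assume that at most $nd^{-r}$ sample points are bad. For good $y$, let
\begin{equation*}
    \mathcal N(y,h):=\{y'\text{ good}:F_j(y,y')\geq c(\tau)-h\}.
\end{equation*}
Put $h_1:=C'\epsilon_j$ and $h_2:=h_1+3\epsilon_j$, and consider $h\in\{\pm h_1,\pm h_2\}$. Apply Hoeffding's inequality conditionally on good $y_i,y_l$, and take a union bound. With probability tending to one, the sample fractions in all the sets $\mathcal N(y_i,h)$ and $\mathcal N(y_i,h)\cap\mathcal N(y_l,h)$ are within $C\epsilon$ of their probabilities for a random good point.

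If $C'$ is large, then $\mathcal N(y_i,h_1)$ contains more than $k$ other sample points, whereas $\mathcal N(y_i,-h_1)$ and the bad points together number fewer than $k$. So the $k$th largest value of $\hat F_j(y_i,\cdot)$ is within $h_1+\epsilon_j$ of $c(\tau_i)$. Therefore $NN_j(y_i)$ contains all other sample points of $\mathcal N(y_i,-h_2)$, and its good points lie in $\mathcal N(y_i,h_2)$. It follows that $\card(NN_j(y_i)\cap NN_j(y_l))/n$ is within $C\epsilon_j$ of the probability of $\mathcal N(y_i,0)\cap\mathcal N(y_l,0)$. This is \eqref{eq:sample} for $j+1$.

Finally, $y_1,y_2$ are good with probability tending to one, $g(\omega_1,\omega_2)=\langle\xi_1,\xi_2\rangle/\sqrt d+o_P(1)$ is bounded in probability, and $k/n=q+O(1/n)$. The theorem follows from \eqref{eq:pop} and \eqref{eq:sample} with $j=r$. \qed

\subsection{Proof of Proposition \ref{prop:euclid}}

Let $\theta:=\rho^2/\sqrt d$. The hypothesis gives $N^{-1/2}\ll\theta^2\ll1$ and $\rho\to\infty$. Write $y=u+\zeta$ with $u\in V$ and $\zeta\perp V$, and condition on the first two observations. For a third observation $y$ and $i=1,2$, the score $-|y_i-y|^2/(2\sqrt d)$ equals $P_i+W_i$ up to an additive constant. Here $P_i$ is the centered version of $(\langle u_i,u\rangle-|u|^2/2)/\sqrt d$, and
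\begin{equation*}
    W_i:=\big(\langle\zeta_i,\zeta\rangle-(|\zeta|^2-d)/2\big)/\sqrt d.
\end{equation*}
The vectors $P,W\in\R^2$ are independent. Since $|x|=1$ and $\mu$ is centered, $P_i-\theta\langle x_i,x\rangle$ has conditional $L^3$ norm $o_P(\theta)$. Thus $\operatorname{Cov}(P_i,P_l)=\theta^2(\langle x_i,x_l\rangle/D+o_P(1))$.

Let $g\in\R^2$ be the component of $\zeta$ in the plane of $\zeta_1,\zeta_2$. In a suitable orthonormal basis,
\begin{equation*}
    W_i=g_i-\chi+O_P(d^{-1/2})(1+|g|^2),
\end{equation*}
where $\chi$ is independent of $g$ and $2\sqrt d\,\chi$ is a centered chi-square variable with $d-D-2$ degrees of freedom. Condition on $g$ and apply the Berry-Esseen theorem to $\chi$. This shows that the joint tail function of $W$ is uniformly within $O_P(d^{-1/2})$ of that of a centered Gaussian with variances $3/2$ and covariance $1/2$.

That Gaussian tail function has bounded third derivatives. By Taylor's formula, replacing $P$ with a centered Gaussian of the same covariance costs a further $O_P(\theta^3)$. Passing to the empirical tail function of the other $n-2$ points costs $O_P(n^{-1/2})$, uniformly, since quadrants form a Vapnik-Chervonenkis class. Hence the empirical joint tail function of the two scores is uniformly within $o_P(\theta^2)$ of a Gaussian one, whose correlation is
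\begin{equation*}
    \varrho=\frac13+\frac{2\theta^2}{3D}\Big(\langle x_1,x_2\rangle-\frac13\Big)+o_P(\theta^2).
\end{equation*}
Apart from $y_1,y_2$, each list consists of the points whose score exceeds a level of empirical tail mass $q+O(1/n)$. So the fraction of shared points is $J(\varrho)+o_P(\theta^2)$, where $J(\varrho)$ is the probability that two standard normals with correlation $\varrho$ both exceed $\bar\Phi^{-1}(q)$. The function $J$ is smooth, and $J'$ is their joint density at the corner of this quadrant, which is positive. The proposition follows with $c_0=J(1/3)/q$ and $c_1=2J'(1/3)/(3Dq)$. \qed

\end{document}
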